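# Fair Database Aggregation: Six Forbidden Minors for Self-Join-Free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A database aggregator commutes with a query if the answer on the aggregated database is determined by the answers on the individual databases. We ask which queries commute with some *fair* aggregator, that is, one that is unanimous, grounded, anonymous and permutation-neutral. We settle this for self-join-free conjunctive queries without constants, on unconstrained databases and for any number $n\ge2$ of agents. A fair commuting aggregator exists exactly when the query has none of six three-variable queries as a minor, a condition decidable in polynomial time. For every other such query there is a fully symmetric profile of distinct answers on which any unanimous and grounded commuting aggregator copies the answer of one agent. No independence axiom is assumed. For the same class of queries we also determine which uniform quota rules can be induced on the answers.

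## 1 Introduction

A group of sources holding conflicting databases can answer a query in two ways. It can merge the databases and query the result, or it can query each database and merge the answers. In their social choice framework for databases, Belardinelli and Grandi [3] ask when the two routes agree. They fix an aggregator and look for a suitable query language, showing for instance that union works for queries built from atoms by disjunction and existential quantification. They also observe that a dictatorship works for every query.

Often, however, it is the query that is given, while the aggregator is ours to design. The failure of union or majority then says little, since a rule tailored to the query might succeed. We therefore ask *for which queries some fair aggregator makes the two routes agree*. Fairness here means four axioms from [3], all satisfied by union, intersection and majority.

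**Our Contribution.** We consider self-join-free conjunctive queries without constants, at least two agents, and no integrity constraints. We prove that there are exactly six minimal obstacles:

$$
\begin{aligned}
O_1(x,z)&=\exists y\;R(x,y)\wedge S(y,z)\\
O_2(x)&=\exists y,z\;R(x,y,z)\wedge S(y)\wedge T(z)\\
O_3(x)&=\exists y,z\;R(x,y)\wedge R'(x,z)\wedge S(y)\wedge T(z)\\
O_4(x,z)&=\exists y\;R(x,y,z)\wedge S(y)\wedge T(z)\\
O_5(x,z)&=\exists y\;R(x,y)\wedge R'(x,z)\wedge S(y)\wedge T(z)\\
O_6(x,z)&=\exists y\;R(x,y,z)\wedge S(y,z)\wedge T(x).
\end{aligned}
$$

If one of them can be obtained from a query by deleting variables, merging adjacent variables and deleting atoms, then no fair aggregator commutes with that query. Otherwise we construct one, computable in polynomial time in the data (Theorem 10). We then characterise the queries for which union, intersection, or any intermediate uniform quota can be induced on the answers (Theorem 12).

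**Related Work.** The closest results are those in Section 6 of [3], which give sufficient conditions for commutation with particular aggregators. Our conditions are necessary and sufficient, and range over all fair aggregators. The merge rule with null values of [3] is not grounded, so it falls outside our classification.

Dictatorship theorems for graphs [6] and relational structures [4] combine independence with collective rationality. We assume neither. Commutation is a relational analogue of McConway's marginalisation property for opinion pools [10], and the use of symmetric profiles to set anonymity against neutrality is classical [11].

Several of our tools have precedents in database theory. Related notions of query minor appear in [5, 9]. Our forks resemble the triads of [7], which also use paths avoiding the variables of an atom. The flatness condition in Theorem 12 is one of the two conditions defining t-hierarchical queries [2, Definition 3.3]. The boundary we find differs from familiar ones such as acyclicity and head domination [8]. Queries $O_2,\dots,O_6$ have both properties, while many cyclic queries admit a fair aggregator.

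**Structure of the Paper.** Sections 2 and 3 introduce the framework and the questions. Section 4 constructs fair aggregators, and Section 5 analyses the six obstructions. Section 6 proves the two classifications, and Section 7 concludes.

## 2 Preliminaries on Databases and Queries

We use the relational model [1] over a countably infinite domain $\mathcal U$. Hereafter a *query* is a nonempty conjunction of relational atoms, preceded by existential quantifiers, with no constants and no repeated relation symbol. Atoms of arity zero are allowed. We write $X$ for the set of free variables, $V(e)$ for the variables of an atom $e$, and $X(e)=X\cap V(e)$.

An *$e$-fact* is an assignment $V(e)\to\mathcal U$ labelled by $e$, and an *instance* is a finite set of facts. This disregards tuples that match no atom of the query, which is harmless. Our aggregators can treat such tuples by intersection, and our counterexamples contain none.

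**Definition 1 (Answers).** A *witness* of $\varphi$ in $D$ is an assignment $h$ to all variables of $\varphi$ such that, for each atom $e$, the $e$-fact $h|_{V(e)}$ is in $D$. The set $ans(D,\varphi)$ consists of the restrictions $h|_X$ of witnesses. The instance $trim(D)\subseteq D$ consists of the facts used by some witness.

Answers are monotone in $D$, and $trim(D)$ has the same witnesses as $D$.

Two distinct variables are *adjacent* if they occur in a common atom. Paths and connectedness refer to this graph, and a path may consist of a single variable.

## 3 Aggregators and Axioms

Let $\mathcal N=\{1,\dots,n\}$, with $n\ge2$, be the set of agents. An *aggregator* $F$ maps every profile $\vec D=(D_1,\dots,D_n)$ of instances to a single instance. The following axioms are from [3].

- **Unanimity:** $\bigcap_iD_i\subseteq F(\vec D)$.
- **Groundedness:** $F(\vec D)\subseteq\bigcup_iD_i$.
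- **Anonymity:** permuting the agents does not change $F(\vec D)$.
- **Permutation-neutrality:** $F(\rho(\vec D))=\rho(F(\vec D))$ for every permutation $\rho$ of $\mathcal U$.

We call $F$ *fair* if it satisfies all four.

**Definition 2 (Commutation).** $F$ *commutes* with $\varphi$ if there is a function $F^*$ such that, for every profile,
$$ans(F(\vec D),\varphi)=F^*\big(ans(D_1,\varphi),\dots,ans(D_n,\varphi)\big).$$
We then say that $F$ *induces* $F^*$.

Although [3] speaks of the rule induced by an arbitrary aggregator, such a rule need not exist.

**Example 1.** Read $O_1$ as "student $x$ takes a course taught by $z$". Let
$$D_1=\{R(a,1),S(1,b)\},\quad D_2=\{R(c,1),S(1,d)\},\quad D_2'=\{R(c,2),S(2,d)\}.$$
The instances $D_2$ and $D_2'$ have the same answers. Yet $D_1\cup D_2$ has four answers and $D_1\cup D_2'$ has two. Hence union does not commute with $O_1$. ■

**Question 1.** *Which queries commute with some fair aggregator?*

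**Question 2.** *For which queries can a unanimous and grounded aggregator induce a given uniform quota rule on the answers?*

Both symmetry axioms matter in Question 1. Without anonymity, a dictatorship always works. Without permutation-neutrality, we can fix linear orders on answer sets and on instances, and return the least submitted instance among those with the least answer set.

## 4 Constructing Fair Aggregators

We first treat two basic classes of queries, and then show how to combine them.

**Definition 3 (Forks and Basic Queries).** For an atom $e$, let $Reach(e)$ be the set of variables reachable from $X$ by a path containing no variable of $e$. Atoms $e,f$ form a *fork* if $V(e)$ meets $Reach(f)$ and $V(f)$ meets $Reach(e)$. A query is *basic* if it is quantifier-free or fork-free.

For a basic query $\varphi$ and a nonempty coalition $I\subseteq\mathcal N$, define
$$
\Phi_I(\vec D)=
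\begin{cases}
\bigcap_{i\in I}D_i&\text{if $\varphi$ is quantifier-free,}\\[2pt]
\bigcap_{i\in I}D_i\;\cup\;\bigcup_{i\in I}trim(D_i)&\text{otherwise.}
\end{cases}
$$
We call the second expression the *trimmed union* over $I$. Each $\Phi_I$ is unanimous and grounded, and $\Phi_{\mathcal N}$ is fair.

**Lemma 3.** *Let $A_i=ans(D_i,\varphi)$. If $\varphi$ is quantifier-free, its answer on $\bigcap_{i\in I}D_i$ is $\bigcap_{i\in I}A_i$. If $\varphi$ is fork-free, its answer on the trimmed union over $I$ is $\bigcup_{i\in I}A_i$.*

*Proof.* The first claim holds because an answer to a quantifier-free query is its own witness.

Let $\varphi$ be fork-free. If $V(f)$ misses $Reach(e)$, then every path from $X$ avoiding $V(e)$ also avoids $V(f)$, so $Reach(e)\subseteq Reach(f)$. Hence the sets $Reach(e)$ form a chain under inclusion.

By monotonicity, the answer on the trimmed union contains $\bigcup_{i\in I}A_i$. Conversely, let $h$ be a witness in the trimmed union. Call an atom $e$ *disputed* if the $e$-fact of $h$ is not in $\bigcap_{i\in I}D_i$. If there is none, $h$ is a witness in every $D_i$ with $i\in I$.

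Otherwise choose a disputed $e$ with least $Reach(e)$. For every disputed $f$ we have $Reach(e)\subseteq Reach(f)$, and $Reach(f)$ misses $V(f)$. So every atom meeting $Reach(e)$ is undisputed.

The $e$-fact of $h$ lies in $trim(D_i)$ for some $i\in I$, so some witness $g$ in $D_i$ agrees with $h$ on $V(e)$. Let $k$ equal $h$ on $Reach(e)$ and $g$ elsewhere. Then $k$ agrees with $h$ on $Reach(e)\cup V(e)$. This set contains $X$ and all variables of every atom meeting $Reach(e)$. For those atoms, $k$ uses undisputed facts of $h$, which lie in $D_i$. For the other atoms it uses the facts of $g$. Thus $k$ is a witness in $D_i$, and $h|_X=k|_X\in A_i$. ∎

**Definition 4 (Modules).** For a nonempty set $M$ of atoms, let $\partial M$ be the set of variables occurring both in $M$ and outside it. We call $M$ a *module* if every variable in $\partial M$ is free and occurs in every atom of $M$.

The query $\varphi_M$ consists of the atoms of $M$. The query $\varphi/M$ results from replacing $M$ by one new atom $m$ with $V(m)=\partial M$. In both, the remaining variables keep their status as free or quantified.

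**Definition 5 (Decomposable Queries).** The *decomposable* queries form the least class that contains the basic queries, and contains $\varphi$ whenever $\varphi$ has a module $M$ with $\varphi_M$ basic and $\varphi/M$ decomposable.

**Lemma 4.** *Every decomposable query commutes with a fair aggregator which, for fixed query, is computable in polynomial time.*

*Proof.* We use induction on Definition 5. For basic queries take $\Phi_{\mathcal N}$. Now let $\varphi_M$ be basic, let $Z=\partial M$, and let $F'$ be an aggregator as claimed for $\varphi/M$.

For $z:Z\to\mathcal U$, the *slice* $D^z$ consists of the facts of $D$ that belong to atoms of $M$ and agree with $z$. Since all these atoms contain $Z$, the slices partition the $M$-facts of $D$. Let $D'$ consist of the facts of $D$ outside $M$, together with those $m$-facts $z$ for which $ans(D^z,\varphi_M)\ne\emptyset$. Then
$$ans(D,\varphi)=\{a\cup b\mid a\in ans(D',\varphi/M),\ b\in ans(D^{a|_Z},\varphi_M)\}.\tag{1}$$

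By (1), the sets $A_i=ans(D_i,\varphi)$ determine:

- the sets $A_i'=ans(D_i',\varphi/M)$;
- the coalitions $I_z=\{i\mid\text{some tuple of }A_i'\text{ extends }z\}$;
- the sets $ans(D_i^z,\varphi_M)$ for $i\in I_z$.

Define $F(\vec D)$ to agree with $F'(\vec D')$ outside $M$. If the $m$-fact $z$ is in $F'(\vec D')$ and $I_z\neq\emptyset$, let the slice at $z$ be $\Phi_{I_z}(D_1^z,\dots,D_n^z)$, formed with respect to $\varphi_M$. Otherwise let it be $\bigcap_iD_i^z$.

Each part lies between the corresponding intersection and union, and each step is symmetric in the agents and in the domain elements. So $F$ is fair. It is also computable in polynomial time.

Suppose the $m$-fact $z$ is not in $F'(\vec D')$. By unanimity of $F'$, some $D_i^z$ has no answer to $\varphi_M$, and so neither does $\bigcap_iD_i^z$. Therefore
$$ans(F(\vec D),\varphi)=\{a\cup b\mid a\in F'^*(\vec A'),\ b\in ans(F(\vec D)^{a|_Z},\varphi_M)\}.\tag{2}$$

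Let $a\in F'^*(\vec A')$ and $z=a|_Z$. Then the $m$-fact $z$ is in $F'(\vec D')$. The profile of the instances $trim(D_i')$ also has answers $\vec A'$, so $a$ is an answer on its aggregate too. By groundedness, $z$ is an $m$-fact of some $trim(D_i')$, whence $I_z\ne\emptyset$.

The slice at $z$ is therefore given by $\Phi_{I_z}$. By Lemma 3, its answer is determined by the sets $ans(D_i^z,\varphi_M)$ with $i\in I_z$. Hence the right-hand side of (2) is determined by $\vec A$. ∎

**Example 2.** Consider
$$\varphi(x,z,w)=\exists y\;R(x,y)\wedge S(y)\wedge T(x,z)\wedge T'(x,w),$$
which lists the addresses and telephone numbers of students taking an advanced course. It is not basic, since $T$ and $T'$ form a fork. These two atoms also form a quantifier-free module, and replacing it leaves a fork-free query. The resulting aggregator collects the students reported by anyone. For each student it keeps the details shared by all agents who report that student. ■

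## 5 The Six Obstructions

We now turn to negative results. We assume that $\mathcal U$ contains $0,1,\dots,n$.

**Definition 6 (Admissible Answers).** An *outcome* of a profile $\vec D$ is a set $ans(D,\varphi)$ with $\bigcap_iD_i\subseteq D\subseteq\bigcup_iD_i$. A *realisation* of $\vec A=(A_1,\dots,A_n)$ is a profile with these answers, and $\vec A$ is an *answer profile* if it has one. A set is *admissible* for $\vec A$ if it is an outcome of every realisation of $\vec A$.

If a unanimous and grounded aggregator induces $F^*$, then $F^*(\vec A)$ is admissible for $\vec A$.

**Definition 7 (Minors).** A *minor* of a query is obtained, up to renaming, by a sequence of the following operations:

1. deleting a variable from all atoms;
2. merging two adjacent variables into one, which is free if either of them was;
3. deleting an atom, provided it is not the only one and each of its variables occurs in another atom.

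In particular, we may merge each of several disjoint connected sets into one variable, delete all other variables, and keep any atoms that cover the remaining ones.

**Lemma 5.** *Let $\psi$ be a minor of $\varphi$. There is an injection $\iota$ from the possible answer tuples of $\psi$ to those of $\varphi$, commuting with all permutations of $\mathcal U$ that fix $0$, with the following property. For every profile for $\psi$, there is a profile for $\varphi$ whose individual answers and outcomes are exactly the $\iota$-images of the original ones.*

*Proof.* It suffices to treat a single operation.

If a variable was deleted, restore it in facts and answers with value $0$. If two variables were merged, give both the value of the merged variable wherever they occur. An atom containing both then forces them to agree in every witness. In either case we obtain an injection on facts under which witnesses correspond bijectively, in every instance. It maps the instances between the intersection and the union of a profile onto those of the image profile.

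If an atom $e$ was deleted, let $\mathcal U_0$ be the finite set of values in the profile, and give every agent all $e$-facts with values in $\mathcal U_0$. Every instance between the intersection and the union contains these facts, so $e$ imposes no restriction on witnesses. Take $\iota$ to be the identity. ∎

**Lemma 6.** *Every set admissible for an answer profile $\vec A$ contains $\bigcap_iA_i$.*

*Proof.* Let $a\in\bigcap_iA_i$ and let $\vec D$ be a realisation. Extend $a$ to an assignment $h$ that gives distinct fresh values to the quantified variables, and add the facts of $h$ to every $D_i$.

Let $h_i$ be a witness for $a$ in $D_i$. Replacing each fresh value $h(y)$ by $h_i(y)$ maps the enlarged instance into $D_i$. Fresh values occur only at quantified variables, so this maps each witness to one with the same answer. The enlarged profile is thus a realisation of $\vec A$, and all its outcomes contain $a$. ∎

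Call an answer profile *symmetric* if the $A_i$ are pairwise distinct and, for each permutation $\pi$ of $\mathcal N$, some permutation $\rho_\pi$ of $\mathcal U$ fixing $0$ satisfies $\rho_\pi(A_i)=A_{\pi(i)}$ for all $i$.

**Proposition 7.** *If one of $O_1,\dots,O_6$ is a minor of $\varphi$, then $\varphi$ has a symmetric answer profile $\vec A$ for which every admissible set is one of $A_1,\dots,A_n$.*

*Proof.* By Lemma 5 it suffices to treat the six queries themselves. Below, $i,j$ range over $\mathcal N$. A relation with subscript $i$ belongs to agent $i$, and one without a subscript is shared by all agents. Each answer profile is symmetric by renaming indices. Let $B$ be admissible. By Lemma 6 it contains all common answers.

*Query $O_1$.* Let $A_i=\{0,i\}^2$. One realisation is
$$R=\{(0,i),(i,i)\mid i\in\mathcal N\},\qquad S_i=\{(i,0),(i,i)\}.$$
Its outcomes are contained in $\bigcup_iA_i$. An outcome containing $(0,0)$ uses some fact $S(i,0)$, and hence contains $(i,0)$. So $B\subseteq\bigcup_iA_i$, and $(i,0)\in B$ for some $i$. Exchanging the roles of the two atoms gives $(0,j)\in B$ for some $j$.

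A third realisation is $R_i=\{0,i\}\times\{0\}$ and $S_i=\{0\}\times\{0,i\}$. All its outcomes are Cartesian products. Hence $(i,j)\in B$, which forces $i=j$ and $A_i\subseteq B$. Any further row or column $k$ would put $(k,i)$ or $(i,k)$ in $B$, and neither is in the union of the answers. Thus $B=A_i$.

*Queries $O_2,\dots,O_5$.* Let $A_i=\{0,i\}$ for $O_2,O_3$, and $A_i=\{(0,0),(i,i)\}$ for $O_4,O_5$. We specify a set $\Delta$ of triples $(x,y,z)$ in which $x$ determines $z$. The atoms containing $x$ hold the corresponding projections of $\Delta$, shared by all agents. Their join is $\Delta$. The first realisation is
$$\Delta=\{(0,i,0),(i,i,i)\mid i\in\mathcal N\},\qquad S_i=\{i\},\qquad T=\{0,\dots,n\}.$$
It shows that $B=\bigcup_{i\in I}A_i$ for some $I\subseteq\mathcal N$. The set $I$ is nonempty because $B$ contains the common answer.

With distinct new elements $c_{ij}$, the second realisation is
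$$\Delta=\{(k,k,k)\mid0\le k\le n\}\cup\{(c_{ij},i,j)\mid i\ne j\},\qquad S_i=T_i=\{0,i\}.$$
If $I$ had distinct members $i,j$, an instance producing the outcome $B$ would contain $S(i)$ and $T(j)$. It would then have an answer with $x=c_{ij}$, which is not in $B$. So $|I|=1$.

*Query $O_6$.* Take distinct new elements $0',\dots,n'$, and let
$$A_i=\{(0,0),(i,0),(0',0'),(i',0')\},\qquad\Delta=\{(x,i,z)\mid i\in\mathcal N,\ (x,z)\in A_i\}.$$
In both realisations $S_i=\{(i,0),(i,0')\}$. In the first, $R=\Delta$ and $T=\{0,\dots,n,0',\dots,n'\}$. It shows that
$$B=\{(0,0),(0',0')\}\cup\{(i,0)\mid i\in I\}\cup\{(j',0')\mid j\in J\}$$
for some nonempty $I,J\subseteq\mathcal N$.

In the second, $R=\Delta\cup\{(j',i,0)\mid i\ne j\}$ and $T_i=\{0,i,0',i'\}$. For $i\in I$ and $j\in J$, an instance producing the outcome $B$ must contain $S(i,0)$ and $T(j')$. If $i\neq j$, it then has the answer $(j',0)\notin B$. Hence $I=J=\{i\}$ for some $i$, and $B=A_i$. ∎

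This dictatorship holds at a particular answer profile. It cannot be strengthened to a global one, as the rule selecting the least answer set in Section 3 shows.

## 6 Aggregation and Query Answering

It remains to show that every query is covered by one of the previous two sections. We begin with a way of finding four of the obstructions.

**Lemma 8.** *Let $e,f$ be atoms, let $u\in V(e)\setminus V(f)$ be quantified, and let $v\in V(f)\setminus V(e)$. Suppose that a connected set $W$ of variables contains a free variable, misses $V(e)\cup V(f)$, and contains a neighbour of $u$ and a neighbour of $v$. Then one of $O_2,\dots,O_5$ is a minor of the query.*

*Proof.* Merge $W$ into a free variable $x$, and delete all variables except $x,u,v$. The atoms $e$ and $f$ now have variable sets $\{u\}$ and $\{v\}$. If some atom contains all three variables, we obtain $O_2$ or $O_4$, according to whether $v$ is quantified or free. Otherwise there are atoms on $\{x,u\}$ and $\{x,v\}$, and we obtain $O_3$ or $O_5$. ∎

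A module is *trivial* if it consists of one atom without quantified variables.

**Lemma 9.** *Suppose that none of $O_1,\dots,O_6$ is a minor of $\varphi$. If $M$ is an inclusion-minimal nontrivial module, then $\varphi_M$ is basic.*

*Proof.* Obtain $\psi$ from $\varphi_M$ by deleting the free variables that occur in every atom of $M$. These include $\partial M$. The deletion changes neither the quantified variables nor any set $Reach(e)$, so it suffices to show that $\psi$ is basic.

The query $\psi$ is a minor of $\varphi$, so it has none of the six minors. Every module of $\psi$ is also a module of $\varphi$, because the deleted variables are free and occur throughout $M$. Hence all modules of $\psi$ other than $M$ are trivial.

We now work in $\psi$, and assume that it has a quantified variable. Let $Y$ be a connected component of the graph induced on the quantified variables, and let $C$ be the set of atoms meeting $Y$. Every variable of an atom in $C$ is either free or in $Y$.

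*Step 1: the sets $X(e)$, for $e\in C$, form a chain.* Otherwise there are $e,f\in C$ with $x\in X(e)\setminus X(f)$ and $z\in X(f)\setminus X(e)$. Merging $Y$ into $y$, and keeping the variables $x,y,z$ and the atoms $e,f$, gives $O_1$.

Choose $s,r\in C$ with $X(s)$ least and $X(r)$ greatest. Then $X(r)$ is the set of all neighbours of $Y$ outside $Y$, and its members are pairwise adjacent.

*Step 2: $X(s)=\emptyset$, the graph of $\psi$ is connected, and every atom has a variable.* Let $K$ be the component containing $Y$ in the graph with $X(s)$ removed. Let $L$ be the set of atoms meeting $K$.

Suppose that some $t\in L$ misses some $z\in X(s)$. Then $t\notin C$. Take a shortest path $v_0,\dots,v_k$ within $K$ from $Y$ to $V(t)$. We have $k\ge1$ and $v_1\in X(r)$, and $v_1,\dots,v_k$ lie outside $Y\cup X(s)\supseteq V(s)$. Merge $Y$ into $y$ and $v_1,\dots,v_k$ into $x$, and keep only $x,y,z$. The atoms $r,s,t$ now have variable sets $\{x,y,z\}$, $\{y,z\}$ and $\{x\}$. This is $O_6$, a contradiction.

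Thus every atom in $L$ contains $X(s)$. All other variables of these atoms lie in $K$ and occur only in $L$. So $L$ is a module. It is nontrivial because it contains $s$, hence $L=M$. No free variable of $\psi$ occurs in every atom, so $X(s)=\emptyset$. The other two claims follow, since every atom meets $K$.

*Step 3: every atom $t\notin C$ contains $X(r)$.* Suppose $x\in X(r)\setminus V(t)$. There is a path from $x$ to $V(s)\subseteq Y$ whose other vertices lie in $Y$. Stop it at its first vertex $u$ in $V(s)$.

By Step 2 there is also a path from $x$ to $V(t)$, and we can make it avoid $Y$. Indeed, the vertex following its last visit to $Y$ lies in $X(r)$, and so is equal or adjacent to $x$. Stop this path at its first vertex $v$ in $V(t)$.

The first path misses $V(t)$, and the second misses $V(s)$. Let $W$ be their union without $u$ and $v$. Lemma 8 applies to $s$ and $t$, a contradiction.

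It follows that $M\setminus C$ is either empty or a proper module. In the latter case it is a single atom $t$ containing all free variables, so $Reach(t)=\emptyset$. Any fork must therefore lie within $C$.

*Step 4: there is no fork within $C$.* Suppose that $e,f\in C$ form a fork. By Step 1 we may assume $X(e)\subseteq X(f)$. Let $P$ be a shortest path from $X$ to $V(e)$ avoiding $V(f)$, with endpoint $u$. Let $P'$ be a shortest path from $X$ to $V(f)$ avoiding $V(e)$, with endpoint $v$. On each path only the first vertex is free, and only the last lies in $V(e)\cup V(f)$.

Since $u\notin V(f)$, it is quantified and lies in $Y$. So $P$ starts at some $x_1\in X(r)$ and continues within $Y$. Likewise $P'$ starts at some $x_2\in X(r)$, either because $x_2=v\in X(f)$ or because it continues within $Y$. Thus $x_1$ and $x_2$ are equal or adjacent.

Consequently $W=(P\cup P')\setminus\{u,v\}$ is connected and contains $x_1$, a neighbour of $u$, and a neighbour of $v$. (If $x_2=v$, the latter is $x_1$.) Lemma 8 gives a contradiction. Hence $\psi$ is fork-free. ∎

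We can now answer Question 1.

**Theorem 10.** *Let $\varphi$ be a self-join-free conjunctive query without constants, and let $n\ge2$. The following are equivalent:*

1. *some fair aggregator for $n$ agents commutes with $\varphi$;*
2. *none of $O_1,\dots,O_6$ is a minor of $\varphi$;*
3. *$\varphi$ is decomposable.*

*If they hold, the aggregator can be chosen computable in polynomial time for fixed $\varphi$. If they fail, there is a symmetric answer profile on which every unanimous and grounded aggregator commuting with $\varphi$ yields exactly the answer of one agent.*

*Proof.* (1 ⇒ 2). Suppose that $\varphi$ has one of the six minors, and take $\vec A$ from Proposition 7. Any unanimous and grounded commuting $F$ has $F^*(\vec A)=A_k$ for some $k$. Choose $\pi$ with $\pi(k)\neq k$. If $F$ were fair, then permutation-neutrality and anonymity would give
$$A_{\pi(k)}=\rho_\pi(F^*(\vec A))=F^*(A_{\pi(1)},\dots,A_{\pi(n)})=F^*(\vec A)=A_k.$$
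This contradicts the distinctness of the $A_i$.

(2 ⇒ 3). We use induction on the number of atoms plus the number of variables. If $\varphi$ is not basic, the set of all its atoms is a nontrivial module. Choose a minimal nontrivial module $M$. By Lemma 9, $\varphi_M$ is basic. The query $\varphi/M$ is smaller than $\varphi$. It is also a minor of $\varphi$: delete the variables of $M$ outside $\partial M$, and then all but one of the atoms of $M$. By induction $\varphi/M$ is decomposable, and hence so is $\varphi$.

(3 ⇒ 1) and the running time follow from Lemma 4. The final claim follows from Proposition 7. ∎

In particular, the existence of a fair commuting aggregator does not depend on $n$. The list of six is irredundant, since each query has three variables and none results from another by deleting atoms.

**Corollary 11.** *The conditions of Theorem 10 can be decided in time polynomial in the size of $\varphi$.*

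*Proof.* The least module containing a given nonempty set of atoms can be computed by closure. While some variable violates Definition 4 for the current set, add all atoms containing that variable. Every module containing the current set must contain these atoms as well.

Run this closure from every pair of atoms, and from every single atom with a quantified variable. A smallest result is a minimal nontrivial module.

The algorithm accepts if $\varphi$ is basic. Otherwise it finds such a module $M$, rejects if $\varphi_M$ is not basic, and continues with the smaller query $\varphi/M$. Acceptance certifies decomposability. By Lemma 9, rejection certifies that a minor of $\varphi$, and hence $\varphi$ itself, has one of the six minors. ∎

We turn to Question 2. For $1\le q\le n$, the *quota rule $q$* returns the tuples belonging to at least $q$ of the answer sets. A query is *flat* if any two atoms sharing a quantified variable have the same free variables.

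**Theorem 12.** *Let $\varphi$ and $n$ be as in Theorem 10, and let $1\le q\le n$. Some unanimous and grounded aggregator induces the quota rule $q$ on the answers to $\varphi$ if and only if both of the following hold:*

- *$q=1$ or $\varphi$ is flat;*
- *$q=n$ or $\varphi$ is fork-free.*

*In that case the aggregator can be chosen fair.*

*Proof.* For necessity, note that quota rules commute with injections on tuples. By Lemma 5, it suffices to find a minor and a profile for which the quota answer is not an outcome.

Suppose $q\ge2$ and $\varphi$ is not flat. Then $\exists y\,R(x,y)\wedge S(y)$ is a minor. Let $R=\{(0,i),(i,i)\mid i\in\mathcal N\}$ be shared, and let $S_i=\{i\}$. The answers are $\{0,i\}$, and every outcome is a union of some of them. The quota answer $\{0\}$ is not such a union.

Suppose $q<n$ and $e,f$ form a fork. Take a shortest path $P$ from $X$ to $V(e)$ avoiding $V(f)$, and a shortest path $P'$ from $X$ to $V(f)$ avoiding $V(e)$. Call their endpoints $u$ and $v$.

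If the paths meet, they do so outside $V(e)\cup V(f)$. Then $P$ has at least two vertices, so $u$ is quantified, and Lemma 8 applies with $W=(P\cup P')\setminus\{u,v\}$. On the answer profile of Proposition 7, the quota answer is invariant under every $\rho_\pi$, whereas no $A_i$ is. So the quota answer is not admissible.

If the paths are disjoint, merging each into one variable gives the minor $R(x)\wedge S(z)$ with both variables free. Let $q-1$ agents have $R=S=\{1,2\}$, one have $R=S=\{1\}$, one have $R=S=\{2\}$, and the others have empty instances. The quota answer is $\{(1,1),(2,2)\}$. It is not a Cartesian product, and hence not an outcome.

For sufficiency, if $q=1$ then $\varphi$ is fork-free, and the trimmed union over $\mathcal N$ works by Lemma 3.

Otherwise $\varphi$ is flat. Let $\mathcal Z$ be the family of sets $X(e)$. For $Z\in\mathcal Z$ and $c:Z\to\mathcal U$, the *cell* $(Z,c)$ consists of all facts that agree with $c$ and belong to atoms $e$ with $X(e)=Z$. An instance *passes* the cell if $c$ extends to a witness for the conjunction of these atoms. Passing is monotone and depends only on the facts in the cell. By flatness, $a$ is an answer exactly when all its cells $(Z,a|_Z)$ are passed.

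An agent *supports* $(Z,c)$ if its instance passes $(Z',c|_{Z'})$ for every $Z'\in\mathcal Z$ with $Z'\subseteq Z$. On each cell, let $F$ take the union of the agents' facts if the cell has at least $q$ supporters, and their intersection otherwise. This aggregator is fair.

If $a$ is an answer for at least $q$ agents, each of its cells receives the union and is passed. So $a$ is an answer on $F(\vec D)$.

Suppose that $a$ is an answer for fewer than $q$ agents. It suffices to find a cell of $a$ that has fewer than $q$ supporters and is failed by some agent, since $F(\vec D)$ then fails it too. If $q=n$, any cell of $a$ failed by some agent will do.

If $q<n$, then $\mathcal Z$ is a chain, because atoms with incomparable sets of free variables form a fork. Its greatest member is $X$, and the cell $(X,a)$ has fewer than $q$ supporters. Take the least $Z$ for which $(Z,a|_Z)$ has fewer than $q$ supporters. Some agent fails this cell. Otherwise it would have the same supporters as the preceding cell, or all $n$ agents if there is none. ∎

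Thus a unanimous and grounded aggregator can induce union exactly for the fork-free queries, and intersection exactly for the flat ones. For $n\ge3$, it can induce strict majority exactly for the queries with both properties. The query of Example 2 has neither property, so it admits a fair commuting aggregator although no uniform quota rule can be induced in this way.

## 7 Conclusions and Related Work

We have classified the self-join-free conjunctive queries that commute with a fair aggregator. Whenever such an aggregator exists, one can be built by nesting intersections and trimmed unions. In all other cases, one of six small patterns forces a choice between agents in symmetric positions. In contrast with graph aggregation [6], this impossibility arises from a single query, without independence or integrity constraints.

Two extensions remain open. The first concerns self-joins, which can remove an obstruction. For example,
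$$\exists y\;R(x,y)\wedge S(y,z)\wedge R(u,v)\wedge S(u',v')$$
contains the pattern $O_1$, yet commutes with intersection. A nonempty answer reveals both relations, and an empty individual answer makes the answer on the intersection empty. The second concerns keys and referential constraints, whose lifting is studied in [3]. They restrict both the realisations and the outcomes, so the classification under such constraints may differ.
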